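# Attracting Ties: Under Geometric Penalties, 3BASiL without Its Acceptance Rule Fails to Converge on Open Sets of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

3BASiL is an ADMM method that compresses a layer of a language model into a sparse plus low-rank matrix. Its convergence guarantee uses an acceptance rule that discards large low-rank updates. Without the rule, convergence under the same penalty assumptions can fail only if the limiting residual has tied singular values. Since ties have codimension two, one might expect the rule to be unnecessary for almost all data. In this work, we show that this expectation is false. For each geometric penalty schedule and each rank, we construct a nonempty open set of layers on which the exact iteration, started from magnitude pruning, is attracted to a tie. The sparse component converges, while the low-rank component jumps by at least the tied singular value at every iteration. The construction covers every growth factor for unstructured sparsity, and every factor below 4 for N:M sparsity with M ≥ N+2. For these schedules, the rule's tolerance can be relaxed from a constant to $\rho_t/t^{1+\epsilon}$, where $\rho_t$ is the penalty, but not to every constant multiple of $\rho_t$.

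## 1 Introduction

Makni et al. [2026a] introduced 3BASiL, which alternates a linear solve, a truncated SVD and a sparse projection while increasing a penalty $\rho_t$. They prove that the compressed weights converge when the penalties are non-decreasing and $\sum_t1/\rho_t<\infty$. Their algorithm accepts an SVD update only if its size is at most a constant times that of the sparse update. The later method CACTUS [Makni et al., 2026b] keeps this rule.

The natural improvement would be to remove the rule, at least for almost all layers. There are good reasons to expect this to work. The sparse iterate converges with or without the rule, and the truncated SVD is smooth except where the last retained singular value equals the first discarded one. Such ties require two equations to hold. They also form a ridge of the reconstruction error, from which a descent method should move away.

We show that the iteration can nevertheless steer itself onto this ridge. Our contributions are as follows.

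- **Non-convergence on open sets.** For each geometric schedule, we construct an open set of Hessians and weights on which the exact iteration from magnitude pruning does not converge (Theorem 1). This holds for unstructured sparsity with any growth factor, and for N:M sparsity with M ≥ N+2 and a factor below 4. For 2:4 sparsity and rank one, a $40\times4$ layer suffices.
- **A mechanism that makes ties attracting.** An alternating mask feeds delayed information into the SVD step. We tune this feedback so that the limiting dynamics have a two-cycle whose multipliers are all zero (Section 3).
- **The limit on relaxing the rule.** In the same settings, a tolerance $\rho_t/t^{1+\epsilon}$ always gives convergence, while a large constant multiple of $\rho_t$ fails on an open set.

## 2 Sparse plus Low-Rank decomposition via exact ADMM

### 2.1 Problem formulation

A *layer* is a pair $(H,\widehat W)$, where $\widehat W$ is a weight matrix and $H=X^\top X+\lambda I\succ0$ is the damped Hessian of the input activations. The compression problem is

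$$
\min_{S,L}\ \tfrac12\|H^{1/2}(\widehat W-S-L)\|_F^2\quad\text{s.t.}\quad S\in\mathcal S,\quad\operatorname{rank}(L)\le r .
$$

Unstructured sparsity bounds the total number of nonzeros. N:M sparsity allows N nonzeros in each group of M consecutive entries of a column, that is, along the input dimension. We write $P_{\mathcal S}$ for magnitude pruning and $P_r$ for a best rank-$r$ approximation.

### 2.2 The multi-block ADMM updates

The updates of Makni et al. [2026a], with every low-rank candidate accepted, are

$$
\begin{aligned}
S^{(t+1)}&=(H+\rho_tI)^{-1}\big(H(\widehat W-L^{(t)})-V^{(t)}+\rho_tD^{(t)}\big),\\
L^{(t+1)}&=H^{-1/2}P_r\big(H^{1/2}(\widehat W-S^{(t+1)})\big),\\
D^{(t+1)}&=P_{\mathcal S}(S^{(t+1)}+V^{(t)}/\rho_t),\\
V^{(t+1)}&=V^{(t)}+\rho_t(S^{(t+1)}-D^{(t+1)}).
\end{aligned}\tag{1}
$$

We call (1) the *exact iteration*.

**Acceptance rule.** With tolerance $C_t$, the second line of (1) only proposes a candidate $L^\star$. It replaces $L^{(t)}$ if

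$$
\|L^\star-L^{(t)}\|_F\le C_t\|S^{(t+1)}-S^{(t)}\|_F .\tag{2}
$$

The original rule has a constant finite tolerance.

**Initialization.** The original guarantee allows any initialization. Our examples start from magnitude pruning:

$$
S^{(0)}=D^{(0)}=P_{\mathcal S}(\widehat W),\qquad L^{(0)}=V^{(0)}=0 .\tag{3}
$$

### 2.3 Non-convergence of ADMM

We first record what follows from the existing analysis.

**Proposition 1.** *Let the penalties be positive and non-decreasing with $\sum_t1/\rho_t<\infty$. With or without the rule, $S^{(t)}$ converges to some $\bar S$.*

1. *If $\sum_{t\ge1}C_t/\rho_{t-1}<\infty$, then $L^{(t)}$ converges.*
2. *For the exact iteration, if $H^{1/2}(\widehat W-\bar S)$ has $\sigma_r>\sigma_{r+1}$, then $\|L^{(t+1)}-L^{(t)}\|_F=O(1/\rho_{t-1})$.*

*Proof.* Makni et al. [2026a, Appendix A] derive $\|S^{(t+1)}-S^{(t)}\|_F=O(1/\rho_{t-1})$ for an arbitrary pattern of accepted and rejected candidates. The first claim then follows from (2). The second follows because $P_r$ is smooth near a matrix with $\sigma_r>\sigma_{r+1}$. ∎

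Our main result shows that the gap condition can fail on an open set. Appendix A gives the proof.

**Theorem 1.** *Fix $r\ge1$, $q\ge1$, and one of two settings:*

- *(a) N:M sparsity with $N\ge1$, $M\ge N+2$ and $q<4$;*
- *(b) unstructured sparsity, with no restriction on $q$.*

*There is $\delta>0$ with the following property. For every $\rho_0>0$ and $\Sigma<\infty$, there are dimensions, a sparsity budget in case (b), and a nonempty open set $\mathcal U$ of layers. For every layer in $\mathcal U$ and every schedule starting at $\rho_0$ with*

$$
\Big|\frac{\rho_{t+1}}{\rho_t}-q\Big|\le\delta\quad(t\ge0),\qquad\sum_{t\ge0}\frac1{\rho_t}\le\Sigma,\tag{4}
$$

*the exact iteration (1), started from (3), satisfies the following.*

1. *$S^{(t)}$ and $D^{(t)}$ converge to a matrix $\bar S$, and $H^{1/2}(\widehat W-\bar S)$ has $\sigma_r=\sigma_{r+1}=:\sigma>0$.*
2. *$\|H^{1/2}(L^{(t+1)}-L^{(t)})\|_F\ge\sigma$ for all $t\ge1$. In particular, $S^{(t)}+L^{(t)}$ does not converge.*
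3. *Every subproblem has a unique solution. For $t\ge1$, the support of $D^{(t)}$ alternates between two distinct sets.*
4. *There is a constant $C_*$, common to all these runs, such that (2) accepts every candidate whenever $C_t\ge C_*\rho_t$.*

*In case (a), $\widehat W$ has size $(9+r)M\times(3+r)$.*

For $q>1$, condition (4) includes $\rho_t=\rho_0q^t$. For $q=1$, it includes $\rho_0(1+t/t_0)^p$ with $p>1$ and $t_0$ large, as well as increases by a factor in $(1,1+\delta]$ at fixed intervals. One open set serves all schedules satisfying (4), so random or adaptive choices within (4) do not help.

Case (a) includes the 2:4, 2:8, 3:8 and 4:8 patterns used by Makni et al. [2026a]. Since $\mathcal U$ is open, failure has positive probability under every distribution of layers with full support.

## 3 Dynamics near a singular value tie

We describe the dynamics for $r=1$. Higher ranks are handled at the end of the proof of Theorem 1.

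**Coordinates.** Identify $\mathbb R^2$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$, and put

$$
Y(y)=\begin{pmatrix}\operatorname{Re}y&\operatorname{Im}y\\ \operatorname{Im}y&-\operatorname{Re}y\end{pmatrix},\qquad\Theta(y)=\tfrac12(I-Y(y)).
$$

Then $f^\top Y(y)u=\langle y,fu\rangle$, where $fu$ is the complex product. As $y$ ranges over the unit circle, $\Theta(y)$ ranges over all rank-one orthogonal projectors.

A *template* consists of matrices $\Gamma,U$ and three disjoint sets $\Omega_0,\Omega_1,\Omega_\infty$ of entries of $\Gamma$. The matrix $U$ has two orthonormal columns, and $F=\frac12\Gamma U$ has $\|F\|_F=1$. We denote the rows of $F$ and $U$ by $f_l,u_j\in\mathbb C$. We require $f_l$ to be real whenever row $l$ meets $\Omega_0\cup\Omega_1$.

A *realization* of the template is a pair $(H_*,R)$ with $H_*\succ0$ and $H_*R=\Gamma$, such that $K_*=R^\top H_*R$ has largest eigenvalue $1$ with eigenspace $\operatorname{range}(U)$. Thus $R$ is a residual with a tie.

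For $(H,E)$ near $(H_*,R)$, let $P$ be the spectral projector of $K=E^\top HE$ for its two eigenvalues near $1$. Put $U_K=PU(U^\top PU)^{-1/2}$. Define $g(E)\in\mathbb C$ by requiring that $-2Y(g(E))$ be the traceless part of $U_K^\top KU_K$. This function is smooth in $K$ and vanishes exactly at ties. We suppress its dependence on $H$. The low-rank step becomes

$$
H^{-1/2}P_1(H^{1/2}E)=E\,U_K\Theta(y)U_K^\top,\qquad y=g(E)/|g(E)| .\tag{5}
$$

At a tie, every choice of $P_1$ has this form for some unit $y$.

For an entry $e=(l,j)$, let $a_e=f_lu_j$, and define $\mathcal AZ=\sum_eZ_ea_e$. At $(H_*,R)$ the compression $U_K^\top KU_K$ is the identity, so the motion of the frame does not affect its derivative. That derivative in direction $Z$ is $2(U^\top Z^\top F+F^\top ZU)$. Taking the trace against $Y(y)$ gives

$$
\mathrm Dg(R)[Z]=-\mathcal AZ .\tag{6}
$$

The negative gradient at the tie, with low-rank part indexed by $y$, is $G(y)=H_*(R-RU\Theta(y)U^\top)$. Explicitly,

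$$
G(y)_e=\Gamma_e-\langle f_l,u_j\rangle+\langle a_e,y\rangle,\qquad
\Phi(y):=\mathcal AG(y)=y+\sum_lf_l^2 .\tag{7}
$$

The second identity uses $U^\top U=I$, $\Gamma U=2F$ and $\|F\|_F=1$. Note that $G(1)=\Gamma$ on $\Omega_0\cup\Omega_1$. Finally, let

$$
\Phi_s(y)=\sum_{e\in\Omega_s}G(y)_e\,a_e,\qquad s\in\{0,1,\infty\}.
$$

Time indices on $\Omega$, $\Phi$ and other two-periodic quantities are read modulo 2.

**The reduced system.** Suppose that step $t$ keeps the entries $\Omega_\infty\cup\Omega_t$, and let $\Pi_t$ be this mask. The relevant variables are

$$
w_{t+1}=\rho_tg(\widehat W-S^{(t+1)}),\qquad z_t=\rho_tg(\widehat W-D^{(t)}),\qquad\nu_t=\mathcal AV^{(t)} .\tag{8}
$$

Let $d$ be the part of $\rho_0D^{(0)}$ outside $\Omega_\infty$, and suppose that it vanishes on $\Omega_0$. Lemma A.3 shows that, for large penalties, the variables (8) approximately obey the following *reduced system*. It starts with

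$$
y_0=1,\qquad w_1=z_0+\mathcal A\Gamma,\qquad\nu_1=\mathcal A(I-\Pi_0)(d+\Gamma),\qquad z_1=q(w_1-\nu_1).\tag{9}
$$

For $t\ge1$ it sets $y_t=w_t/|w_t|$ and

$$
\begin{aligned}
w_{t+1}&=z_t+\Phi(y_t)-\nu_t,\\
\nu_{t+1}&=\Phi(y_t)-\Phi_\infty(y_t)-\Phi_t(y_t)+q\Phi_{t-1}(y_{t-1}),\\
z_{t+1}&=q\big(z_t+\Phi(y_t)-\nu_{t+1}\big).
\end{aligned}\tag{10}
$$

Substituting $h_t=z_t-q\Phi_{t-1}(y_{t-1})$ gives, for $t\ge2$,

$$
\begin{aligned}
w_{t+1}&=h_t+y_t-y_{t-1}+\Phi_\infty(y_{t-1})+(q+1)\Phi_{t-1}(y_{t-1})-q\Phi_t(y_{t-2}),\\
h_{t+1}&=q\big(h_t+\Phi_\infty(y_t)\big).
\end{aligned}\tag{11}
$$

The state of (11) is $\xi_t=(y_t,y_{t-1},y_{t-2},h_t)$, which has five real dimensions.

**Why a tie can attract.** The second equation in (11) expresses the expected repulsion: $h_t$ is multiplied by $q\ge1$, and the linear part of $\Phi_\infty$ is positive semidefinite. The alternating entries supply the two delayed terms at the end of the first equation. We choose the template so that (11) has a two-cycle whose two-step Jacobian is nilpotent. This choice borrows the idea of dead-beat pole placement from control theory. Near the cycle, $z_t$ stays bounded, so the singular value gap is $O(1/\rho_t)$ even after the data are perturbed.

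## 4 Related Work

**ADMM approaches to compress networks.** Convergence under summable inverse penalties was established for pruning by Meng et al. [2024] and for quantization by Lucas et al. [2026]. The sparse plus low-rank guarantees of Makni et al. [2026a,b] are the closest results to ours. Both assume rule (2) with a fixed tolerance. For convex robust PCA, Lin et al. [2010] show that summable inverse penalties can prevent convergence to an optimum. In our examples the decomposition has no limit at all.

**Counterexamples for ADMM.** Chen et al. [2016] show that direct three-block ADMM can diverge on a convex problem. Nonconvex examples include the feasibility problem of Li and Pong [2015] and the two-cycle of Xie et al. [2026]. Lin et al. [2026] give a Stiefel-constrained problem that fails from one start for every sufficiently large penalty. These results concern fixed penalties and other problem classes. To our knowledge, attraction to singular value ties from an open set of data, with penalties tending to infinity, has not been shown before.

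**Degeneracy and generic avoidance.** Tanner et al. [2019] show that the set of sparse plus low-rank matrices need not be closed, so the two components can become unbounded. All iterates in our examples are bounded. Davis and Drusvyatskiy [2022] and Atenas [2025] prove almost-sure avoidance of strict saddles for proximal and splitting methods on weakly convex problems. Those results do not apply here. After minimizing over $L$, our objective near a tie is a smooth function minus $|g|$, which is not weakly convex.

## 5 Conclusion and limitations

In the settings of Theorem 1, the convergence guarantee of 3BASiL does not extend to the exact iteration, even after discarding a null set of layers. For geometric penalties, Proposition 1 and Theorem 1 determine the admissible growth of the tolerance up to a factor $(\log\rho_t)^{1+\epsilon}$.

The failure concerns the weights. The reconstruction error still converges, because it is a continuous function of $S^{(t)}$. Our open sets depend on the schedule and have Hessians that are small relative to the penalties. We do not estimate their volume or claim that they contain trained layers. We also do not quantify $\delta$, so the theorem does not cover the particular support-dependent schedule in the experiments of Makni et al. [2026a]. The N:M cases with $q\ge4$ or $M=N+1$ remain open.

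# Appendix

## A Proof of Theorem 1

Write $G_t=H(\widehat W-L^{(t)}-S^{(t+1)})$. The first update in (1) is equivalent to

$$
Z_t:=\rho_tS^{(t+1)}+V^{(t)}=\rho_tD^{(t)}+G_t .
$$

The sparse projection therefore ranks entries by their *scores* $|(Z_t)_e|$. The *masked iteration* is (1) with $P_{\mathcal S}$ replaced by the prescribed mask $\Pi_t$. It satisfies

$$
\begin{gathered}
V^{(t+1)}=(I-\Pi_t)Z_t,\\
\rho_t(S^{(t+1)}-D^{(t)})=G_t-V^{(t)},\qquad\rho_t(D^{(t+1)}-D^{(t)})=G_t-V^{(t+1)} .
\end{gathered}\tag{12}
$$

We analyze the masked iteration and then check that magnitude pruning selects the prescribed masks. The argument rests on three lemmas.

The template will have one *light* row, $\ell$ *heavy* rows, two *control* rows, three *starter* rows and four *carrier* rows. The light and heavy rows produce the alternation, and the controls move the residual onto the tie. The starters adjust the first steps, and the carriers hold $R$. We use the following sets.

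- $\Omega_0$ consists of the heavy entries in column 1 and the light entry in column 2.
- $\Omega_1$ consists of the light entry in column 1 and the heavy entries in column 2.
- $\Omega_\infty$ consists of the two control entries in column 1.

The *starters* are the column-1 entries of the starter rows.

**Lemma A.1.** *Let $q\ge1$, and let $\ell$ be a positive integer with $1/4<q/\ell<4$. There is a template of this form with four columns, and a number $\theta>0$, such that the following hold.*

1. *System (11) has a two-cycle with $\bar y_0=1$, $\langle\bar y_0,\bar y_1\rangle=-c$ for some $c\in(0,1)$, and $\bar w_0,\bar w_1\ne0$. Its two-step Jacobian is nilpotent.*
2. *For $s\in\{0,1\}$ and $e\in\Omega_s$,*
$$|G(\bar y_s)_e|>\theta>|qG(\bar y_s)_e+G(\bar y_{1-s})_e| .$$
*In column 2 of the control rows, the entries of $\Gamma$ and $G(\bar y_s)$ have magnitude below $\theta$.*
3. *There is a start $(z_0,d)$ for which (9)–(10) give $y_t=\bar y_t$ for all $t$, and $\xi_2$ lies on the cycle. The support of $d$ is exactly $\Omega_1$ together with the starters, and $d=qG(\bar y_1)$ on $\Omega_1$.*
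4. *The carrier rows of $\Gamma$ form an invertible matrix. The map $\mathcal A$, restricted to matrices supported on these rows, is onto $\mathbb C$.*

A *dummy row* is a row with $f_l=0$. To *split* a row or column means to replace it by $k$ copies scaled by $k^{-1/2}$, in every matrix indexed by it.

**Lemma A.2.** *The reduced system is unchanged by adding dummy rows, by placing entries of dummy rows in $\Omega_\infty$, or by splitting a row or column that does not meet $\Omega_0\cup\Omega_1\cup\Omega_\infty$. The template of Lemma A.1 has a realization with $R$ supported on the carriers, also after splitting starter rows and adding dummy rows. Later splittings preserve realizability, and splitting carriers preserves $K_*$, $\|H_*\|_2$ and $\|R\|_F$.*

**Lemma A.3.** *Fix such a realized template and a matrix $E_0$ with $\mathcal AE_0=-z_0$. Suppose that (4) holds with $\Sigma=\delta$, that $L^{(0)}=V^{(0)}=0$, and that $D^{(0)}$ vanishes on $\Omega_0$. Suppose also that*

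$$
\rho_0\|H-H_*\|_2\le\delta,\qquad\|\rho_0(\widehat W-D^{(0)}-R)-E_0\|_F\le\delta,
$$

*and that the part of $\rho_0D^{(0)}$ outside $\Omega_\infty$ is within Frobenius distance $\delta$ of $d$. For small $\delta$, the masked iteration satisfies the following, uniformly in $t$.*

1. *$G_t$ and $V^{(t)}$ are bounded, and $\widehat W-D^{(t)}=R+O(\delta)$.*
2. *The variables (8) are within $O(\delta)$ of the reduced solution in Lemma A.1(3).*
3. *$G_0=\Gamma+O(\delta)$. For $t\ge1$, $G_t=G(\bar y_t)+O(\delta)$ and $L^{(t)}=RU\Theta(\bar y_t)U^\top+O(\delta)$.*

*The constants and the allowed range of $\delta$ do not change when carriers are split.*

### Proof of the theorem

Multiplying $H$, $V$ and all penalties by one positive constant leaves $S,L,D$ unchanged. We may therefore assume $\Sigma\le\delta$ and scale the open set back at the end. First let $r=1$.

Outside $\Omega_\infty$, the matrix $\rho_{t-1}D^{(t)}$ is the restriction of $G_{t-1}$ to $\Omega_{t-1}$ for $t\ge1$. By Lemma A.3, outside $\Omega_\infty$ the matrix $Z_t$ is thus within $O(\delta)$ of

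$$
\bar Z_0=d+\Gamma,\qquad\bar Z_t=G(\bar y_t)+q\,G(\bar y_{t-1})\big|_{\Omega_{t-1}}\quad(t\ge1).\tag{13}
$$

We call the magnitudes of these entries *ideal scores*. They take finitely many values. By Lemma A.1, they exceed $\theta$ on $\Omega_t$ and are below $\theta$ on $\Omega_{t-1}$. This includes $t=0$, because $\Gamma=G(\bar y_0)$ on these sets.

**Layout for N:M sparsity.** Take $\ell=1$. Arrange the rows in ten bands of M rows. The light and heavy rows share a band, and each of the other nine rows has its own band.

To each starter band, add a dummy row whose first entry in $\Gamma$ is larger than all ideal scores of the starter. Call this entry a *latch*. Fill all bands with zero rows. Since $M\ge N+2$, each band has at least N zero rows.

In each group, choose *anchors* among the zero rows. Choose $N-1$ if the group contains alternating entries, a control entry of $\Omega_\infty$, or a starter, and choose N otherwise. Add the latches and anchors to $\Omega_\infty$, and take a realization. Every mask now keeps exactly N entries per group.

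**Layout for unstructured sparsity.** Take $\ell=\lceil q\rceil$. Split the starter rows until all their ideal scores are below $\theta$. For each resulting starter, add a dummy row of $\Gamma$ with first two entries $(2\theta,0)$. Its first entry is a latch, which we add to $\Omega_\infty$. There are no anchors.

Take a realization. Split columns 3 and 4 and the carriers until all their ideal scores are below $\theta$. Then every entry outside $\Omega_\infty\cup\Omega_t$ has ideal score below $\theta$. Set the sparsity budget to $|\Omega_\infty|+\ell+1$.

**The open set.** In either layout, choose $E_0$ supported on the carriers with $\mathcal AE_0=-z_0$. Fix $\delta$ small enough for Lemma A.3 and the strict inequalities below. Put

$$
\widehat W_*=S_*+R+(d+E_0)/\rho_0 .
$$

Here $S_*$ equals $\Lambda$ on the anchors and the two control entries, and zero elsewhere. We take $\Lambda\ge1$ larger than the magnitude of every entry of $R+E_0/\rho_0$.

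In the unstructured case, split the carriers further until all entries of $R+E_0/\rho_0$ are smaller in magnitude than all nonzero entries of $d/\rho_0$. By Lemma A.3, this does not affect $\delta$.

In both layouts, magnitude pruning selects

$$
P_{\mathcal S}(\widehat W_*)=S_*+d/\rho_0
$$

with strict inequalities. It selects the same support for all nearby $\widehat W$. Hence the hypotheses of Lemma A.3 hold under (3) on an open neighborhood $\mathcal U$ of $(H_*,\widehat W_*)$.

**The masks are correct.** On anchors and control entries, $D^{(t)}_e=\Lambda+O(\delta)$. Since $\rho_t\ge1/\delta$, their scores exceed all scores outside $\Omega_\infty$.

On a latch, $D^{(0)}_e=0$ and $(G_t)_e=\Gamma_e+O(\delta)>0$. Thus $D^{(t)}_e\ge0$, and its score is at least $\Gamma_e-O(\delta)$.

The remaining comparisons follow from the strict inequalities for (13). So every kept entry has a strictly larger score than every competing discarded entry. By induction, the masked iteration is the exact iteration.

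**The four conclusions.** By (12) and summability, $S^{(t)}$ and $D^{(t)}$ have a common limit $\bar S$. Since $z_t$ is bounded and $\rho_t\to\infty$, we have $g(\widehat W-\bar S)=0$. This proves the first conclusion, with $\sigma=1+O(\delta)$.

For $t\ge1$, Lemma A.3 and $U^\top K_*U=I$ give

$$
\|H^{1/2}(L^{(t+1)}-L^{(t)})\|_F^2=\tfrac12|\bar y_0-\bar y_1|^2+O(\delta)=1+c+O(\delta).
$$

As $c>0$, this exceeds $\sigma^2$ for small $\delta$, which proves the second conclusion. The third follows from the strict score inequalities and from $w_t\ne0$.

For the fourth, when $t\ge1$,

$$
\rho_t\big(g(\widehat W-S^{(t+1)})-g(\widehat W-S^{(t)})\big)=w_{t+1}-\frac{\rho_t}{\rho_{t-1}}w_t .
$$

The right side is bounded away from zero because $\bar y_0$ and $\bar y_1$ are linearly independent. Since $g$ is locally Lipschitz, $\rho_t\|S^{(t+1)}-S^{(t)}\|_F$ is bounded away from zero. For $t=0$ this quantity is $\|G_0\|_F=\|\Gamma\|_F+O(\delta)$, which is also bounded away from zero. The low-rank iterates are bounded, so (2) holds with $C_t=C_*\rho_t$ for a suitable $C_*$.

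**Higher ranks.** Replace $R$, $\Gamma$ and $H_*$ by $R\oplus2I_{r-1}$, $\Gamma\oplus2I_{r-1}$ and $H_*\oplus I_{r-1}$, and pad $U$ with zero rows. The matrix $K_*$ gains $r-1$ eigenvalues equal to $4$. Formula (5) gains the smooth term $EP_+$, where $P_+$ is the spectral projector for the eigenvalues near $4$.

Consequently $G(y)$ is padded with zeros, every new $a_e$ is zero, and the reduced system is unchanged. The proof of Lemma A.3 applies with the constant $0\oplus2I_{r-1}$ added to the formula for $L^{(t)}$.

Treat the new rows as carriers. In case (a), each gets its own band, and every new group gets N anchors. In case (b), they are split with the other carriers. The rest of the argument is unchanged. ∎

### A.1 Proof of Lemma A.1

We use two parameters. First $\kappa<1$ is fixed close to $1$, and then $\eta>0$ is taken small.

**Step 1: a nilpotent linearization.** Put

$$
c=5q\eta,\qquad\bar y_0=1,\quad\tau_0=\mathrm i,\qquad\tau_1=\sqrt{1-c^2}+\mathrm ic,\quad\bar y_1=\mathrm i\tau_1 .
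$$

Then $\tau_s$ is a unit tangent to the circle at $\bar y_s$. Also $\langle\tau_0,\tau_1\rangle=c$ and $\langle\bar y_0,\bar y_1\rangle=-c$.

Let $B_s=\sum_{e\in\Omega_s}a_ea_e^\top$ and $A=\sum_{e\in\Omega_\infty}a_ea_e^\top$ be the linear parts of $\Phi_s$ and $\Phi_\infty$. Write $A_{ss'}=\tau_s^\top A\tau_{s'}$.

Suppose that (11) has a cycle with $\bar w_s=m_s\bar y_s$ and $m_s>0$. Denote perturbations of $y_t$ and $h_t$ by $\varphi_t\tau_t$ and $\dot h_t$. With $s\equiv t+1\pmod2$, the linearization is

$$
m_s\varphi_{t+1}=\tau_s^\top\dot h_t+c\varphi_t-\beta_s\varphi_{t-1}-\gamma_s\varphi_{t-2},\qquad\dot h_{t+1}=q(\dot h_t+A\tau_t\varphi_t),\tag{14}
$$

where

$$
\beta_s=1-A_{ss}-(q+1)\tau_s^\top B_s\tau_s,\qquad\gamma_s=q\,\tau_0^\top B_{1-s}\tau_1 .\tag{15}
$$

We will arrange that

$$
\begin{gathered}
(m_0,m_1)=(5\eta,2\eta),\qquad(A_{ss'})=q\eta\begin{pmatrix}5&5\\5&7\end{pmatrix},\\
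(\beta_0,\beta_1)=(0,18q^2\eta),\qquad(\gamma_0,\gamma_1)=(0,36q^3\eta).
\end{gathered}\tag{16}
$$

Suppose that the two-step Jacobian has an eigenvalue $\zeta=\mu^2\ne0$. Then (14) has a nonzero complexified solution $\varphi_t=\mu^t\hat\varphi_t$, $\dot h_t=\mu^t\hat h_t$ with two-periodic amplitudes. Put $Q=q^2$. Applying the second equation twice gives

$$
(\zeta-Q)\hat h_{1-s}=q\mu A\tau_s\hat\varphi_s+QA\tau_{1-s}\hat\varphi_{1-s}.
$$

Multiply the first equation by $\zeta(\zeta-Q)\mu^{-t}$ and substitute. This yields $\mu\psi_s\hat\varphi_s=\chi_s\hat\varphi_{1-s}$, where

$$
\psi_s=(m_s\zeta+\beta_s)(\zeta-Q)-qA_{ss}\zeta,\qquad\chi_s=(c\zeta-\gamma_s)(\zeta-Q)+QA_{01}\zeta .
$$

With the values (16),

$$
\begin{aligned}
\psi_0&=5\eta\zeta(\zeta-2Q),&\psi_1&=\eta(2\zeta^2+9Q\zeta-18Q^2),\\
\chi_0&=5q\eta\zeta^2,&\chi_1&=q\eta(5\zeta^2-36Q\zeta+36Q^2).
\end{aligned}
$$

Since $(\zeta-2Q)(2\zeta^2+9Q\zeta-18Q^2)=2\zeta^3+Q(5\zeta^2-36Q\zeta+36Q^2)$, the determinant of the two equations is

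$$
\zeta\psi_0\psi_1-\chi_0\chi_1=10\eta^2\zeta^5\ne0 .
$$

Hence $\hat\varphi_0=\hat\varphi_1=0$. Now (14) gives $\mu\hat h_1=q\hat h_0$ and $\tau_0^\top\hat h_1=\tau_1^\top\hat h_0=0$. The tangents are independent, so both vectors vanish, a contradiction. Thus (16) makes the Jacobian nilpotent.

**Step 2: realizing the coefficients.** Let

$$
\alpha=\frac1{(q+1)\kappa^2},\qquad\alpha'=\kappa-\alpha .
$$

For $\kappa<1$ sufficiently close to $1$, these numbers are positive and distinct. Give the light row $f_l=\sqrt\alpha$ and each heavy row $f_l=\sqrt{\alpha'/\ell}$. Then

$$
B_0=\alpha'u_1u_1^\top+\alpha u_2u_2^\top,\qquad B_1=\alpha u_1u_1^\top+\alpha'u_2u_2^\top .
$$

Equations (15)–(16) prescribe the four numbers $\tau_0^\top B_0\tau_0$, $\tau_1^\top B_1\tau_1$, $\tau_0^\top B_0\tau_1$ and $\tau_0^\top B_1\tau_1$. At $\eta=0$ they are solved by $u_1=(\kappa,0)$ and $u_2=(0,\kappa)$. Writing $u_j=(u_{j1},u_{j2})$, the differentials of the four numbers at this point are

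$$
2\alpha\kappa\,du_{22},\qquad2\alpha\kappa\,du_{11},\qquad\kappa(\alpha'du_{12}+\alpha\,du_{21}),\qquad\kappa(\alpha\,du_{12}+\alpha'du_{21}).
$$

They are independent because $\alpha^2\ne\alpha'^2$. The implicit function theorem gives solutions $u_1,u_2$ for small $\eta$, depending continuously on $\eta$.

Let $U_{\rm top}$ have rows $u_1,u_2$. Its spectral norm is below $1$, so we can complete $U$ with the invertible block $(I-U_{\rm top}^\top U_{\rm top})^{1/2}$. It follows that, in any row, we may prescribe $(\Gamma_{l1},\Gamma_{l2},f_l)$ freely. The relation $\Gamma U=2F$ then determines the last two entries.

The matrix $A$ required by (16) is positive definite and $O(\eta)$. Write $A=aa^\top+a'a'^\top$, and give the control rows $f_l=a/u_1$ and $f_l=a'/u_1$. These values are $O(\sqrt\eta)$. Set their second entries in $\Gamma$ to zero. Since $a,a'$ are independent, their first entries can be chosen to give $\Phi_\infty(y)=Ay+b$ for any $b\in\mathbb C$.

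Give the starter rows $f_l=\varepsilon,\ \varepsilon\mathrm i,\ -\varepsilon(1+\mathrm i)$, with $\Gamma_{l1}=\Gamma_{l2}=0$. Give the carriers the triples

$$
(\Gamma_{l1},\Gamma_{l2},f_l)=(1,0,0),\ (0,1,0),\ (0,0,\varepsilon),\ (0,0,\varepsilon\mathrm i).
$$

Then $\|F\|_F^2=\kappa+O(\eta)+6\varepsilon^2$, and we choose $\varepsilon>0$ to make this equal to $1$. The carrier triples are linearly independent over $\mathbb R$, and $\varepsilon u_1,\varepsilon\mathrm iu_1$ span $\mathbb C$. This proves part 4.

**Step 3: closing the cycle.** Put $\Delta=\bar y_0-\bar y_1$ and $\bar w_s=m_s\bar y_s$. Define $\omega\in\mathbb C$ by

$$
(2q+1)\Big((B_0+B_1)\omega+\frac{A\Delta}{q+1}\Big)=2\Delta+\bar w_0-\bar w_1 .\tag{17}
$$

For $e\in\Omega_s$, choose $\Gamma_e$ so that $G(\bar y_s)_e=(-1)^s\langle a_e,\omega\rangle$. Then $J_s:=\Phi_s(\bar y_s)=(-1)^sB_s\omega$.

The cycle equations are

$$
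\begin{aligned}
\bar h_{1-s}&=q(\bar h_s+A\bar y_s+b),\\
\bar w_s&=\bar h_{1-s}+\bar y_{1-s}-\bar y_s+A\bar y_s+b+(q+1)J_s-qJ_{1-s},
\end{aligned}
$$

for $s=0,1$. Define $\bar h_0,\bar h_1$ by

$$
\bar h_1-\bar h_0=\frac{qA\Delta}{q+1},\qquad\bar h_0+\bar h_1=q(\bar w_0+\bar w_1-J_0-J_1),\tag{18}
$$

and define $b$ by $A(\bar y_0+\bar y_1)+2b=(q^{-1}-1)(\bar h_0+\bar h_1)$.

The sum and difference of the first pair of cycle equations hold by these definitions. The sum of the second pair follows from (18) and the choice of $b$, and its difference is (17). The cycle therefore exists, and Step 1 proves part 1.

**Step 4: separating the scores.** For $e\in\Omega_s$, the two magnitudes in part 2 are

$$
|\langle a_e,\omega\rangle|\qquad\text{and}\qquad|\langle a_e,(q+1)\omega-\Delta\rangle| .
$$

At $\eta=0$ we have $\Delta=1-\mathrm i$, $B_0+B_1=\kappa^3I$ and $\omega=2\Delta/((2q+1)\kappa^3)$. As $\kappa\to1$, the two magnitudes tend to $2f/(2q+1)$ and $f/(2q+1)$. Here

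$$
f=\sqrt{\frac1{q+1}}\ \text{ on the light row},\qquad f=\sqrt{\frac q{\ell(q+1)}}\ \text{ on a heavy row}.
$$

The ratio of these values of $f$ lies strictly between $1/2$ and $2$. Hence every limit of the first kind exceeds every limit of the second kind.

Fix $\kappa>2/3$ close enough to $1$, and a separating threshold $\theta$. The separation persists for small $\eta$. In column 2 of the control rows, $\Gamma$ vanishes and (7) gives $|G(\bar y_s)_e|=O(\sqrt\eta)<\theta$. This proves part 2.

**Step 5: entering the cycle.** Let $\bar z_s=\bar h_s+qJ_{1-s}$ and $\bar\nu_s$ be the values of (10) on the cycle. Equations (17)–(18) give $\bar z_0=-q\Delta/(2q+1)+O(\eta)$. Consider

$$
v=\bar w_0+\bar z_0+\Phi(1)=1+\sum_lf_l^2-\frac{q(1-\mathrm i)}{2q+1}+O(\eta).
$$

The light and heavy rows contribute $\kappa$ to $\sum_lf_l^2$. The other rows contribute at most $1-\kappa$ in modulus. Therefore

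$$
\operatorname{Re}v\ge2\kappa-\tfrac12-O(\eta),\qquad\operatorname{Im}v\ge\kappa-\tfrac23-O(\eta).
$$

For small $\eta$, it follows that $v=s_0\bar y_0+s_1\bar y_1$ with $s_0,s_1>0$.

Choose $z_0$ in (9) so that $w_1=s_1\bar y_1$. Set $d=qG(\bar y_1)$ on $\Omega_1$, where it is nonzero by part 2. Choose its values on the starters so that

$$
\nu_1=\bar\nu_1+w_1-\bar z_0-\Phi(1),
$$

and set it to zero elsewhere. The three starter vectors $a_e$ span $\mathbb C$, so this is possible. They also sum to zero, so adding a common constant makes all three values nonzero.

We obtain $y_1=\bar y_1$ and $z_1=\bar z_1$. Next,

$$
w_2=\bar w_0+\bar\nu_1-\nu_1=v-w_1=s_0\bar y_0 .
$$

Thus $y_2=\bar y_0$, and (10) gives $\nu_2=\bar\nu_0$ and $z_2=\bar z_0$. The state $\xi_2$ lies on the cycle, which proves part 3. ∎

### A.2 Proof of Lemma A.2

A dummy row has $a_e=0$ in every entry, so it contributes nothing to (9)–(10). Splitting replaces each affected term $G(y)_ea_e$, $\Gamma_ea_e$ or $d_ea_e$ by $k$ terms that are each $1/k$ times as large. It also preserves $U^\top U$ and $\|F\|_F$. This proves the first assertion.

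For the realization, let $K_*=\frac12(I+UU^\top)$, and let $\Gamma_{\rm car}$ be the invertible carrier block. Define $R=\Gamma_{\rm car}^{-\top}K_*$ on the carriers and $R=0$ elsewhere. Let $I_0$ be the diagonal indicator matrix of the non-carrier rows, and put

$$
H_*=\Gamma K_*^{-1}\Gamma^\top+I_0 .
$$

Since $\Gamma^\top R=K_*$ and $I_0R=0$, we have $H_*R=\Gamma$ and $R^\top H_*R=K_*$. If $x^\top H_*x=0$, then $x$ is supported on the carriers and $\Gamma^\top x=0$, so $x=0$. Thus $H_*\succ0$. Also $\|H_*\|_2\ge1$.

Splitting a column multiplies $R$ and $\Gamma$ on the right by the transpose of an isometry. This only adds zero eigenvalues to $K_*$. Splitting a row multiplies them on the left by an isometry $T$. In that case, replace $H_*$ by $TH_*T^\top+I-TT^\top$. This preserves the defining identities, positive definiteness, $K_*$ and the stated norms. ∎

### A.3 Proof of Lemma A.3

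All constants below depend only on $q$, $K_*$, $\|H_*\|_2$, $\|R\|_F$, $\|d\|_F$, $\|E_0\|_F$, and the reduced system with its chosen solution. Indeed, $g$ and $U_K$ are fixed smooth functions of $E^\top HE$, and $\mathcal A$ has norm one because $\sum_ea_ea_e^\top=I$. By Lemma A.2, splitting carriers changes none of these quantities.

**Boundedness.** Let

$$
b_1=1+\max\Big\{\|\Gamma\|_F,\ \max_{|y|=1}\|G(y)\|_F\Big\},\qquad b_2=(q+2)b_1+\|d\|_F+1 .
$$

We show by induction that $\|G_t\|_F\le b_1$ and $\|V^{(t)}\|_F\le b_2$. Assume the bounds for $G_s$ with $s<t$ and for $V^{(s)}$ with $s\le t$.

By (12) and $\sum_s1/\rho_s\le\delta$, we have $\widehat W-D^{(t)}=R+O(\delta)$. For $t\ge1$ the same holds for $\widehat W-S^{(t)}$. Formula (5) then gives $L^{(t)}=RU\Theta(y_t)U^\top+O(\delta)$ for a unit vector $y_t$, which equals $w_t/|w_t|$ whenever $w_t\ne0$.

The definition of $G_t$ and (12) imply

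$$
(I+H/\rho_t)G_t=H\big(\widehat W-D^{(t)}-L^{(t)}+V^{(t)}/\rho_t\big).
$$

Hence

$$
G_0=\Gamma+O(\delta),\qquad G_t=G(y_t)+O(\delta)\quad(t\ge1),\tag{19}
$$

and $\|G_t\|_F\le b_1$ for small $\delta$. The masks give

$$
\begin{aligned}
V^{(1)}&=(I-\Pi_0)(\rho_0D^{(0)}+G_0),\\
V^{(t+1)}&=(I-\Pi_t)G_t+\frac{\rho_t}{\rho_{t-1}}G_{t-1}\big|_{\Omega_{t-1}}\qquad(t\ge1).
\end{aligned}\tag{20}
$$

Thus $\|V^{(t+1)}\|_F\le b_2$ when $\delta\le1$. The constants do not depend on $t$, so the induction closes and part 1 follows.

**Approximate dynamics.** By (6), the derivative of $g$ is $-\mathcal A+O(\delta)$ on a ball containing all the residuals. Integrating along the increments (12) gives

$$
\begin{aligned}
w_{t+1}&=z_t+\mathcal A(G_t-V^{(t)})+O(\delta),\\
z_{t+1}&=\frac{\rho_{t+1}}{\rho_t}\big(z_t+\mathcal A(G_t-V^{(t+1)})+O(\delta)\big).
\end{aligned}
$$

Substitute (19)–(20), using $\Gamma=G(1)$ on $\Omega_0$. The variables (8) then satisfy (9)–(10) with errors $O(\delta(1+|z_t|))$.

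**Trapping.** The reduced solution has $w_1,w_2\ne0$. The first two steps therefore give $\xi_2=\bar\xi+O(\delta)$, where $\bar\xi$ is the even state of the cycle.

Let $\mathcal T$ be the two-step map of (11), written in angular coordinates near $\bar\xi$. It is smooth there because $\bar w_0,\bar w_1\ne0$. Its derivative at $\bar\xi$ is nilpotent. Hence there are a norm and a ball around $\bar\xi$ on which

$$
\|\mathcal T(\xi)-\bar\xi\|\le\tfrac12\|\xi-\bar\xi\| .
$$

While the even states remain in this ball, $z_t$ is bounded and

$$
\|\xi_{t+2}-\bar\xi\|\le\tfrac12\|\xi_t-\bar\xi\|+O(\delta).
$$

For small $\delta$, induction keeps all even states within $O(\delta)$ of $\bar\xi$. One further step gives the corresponding bound at odd times. This proves part 2. Part 3 follows from (5) and (19). ∎
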